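# Differential Informativeness in Admissions Has a Single Tipping Point for Log-Concave Skills and Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informational case for standardized testing rests on predictions derived for Normally distributed skill. We study which of them survive without that assumption. Two groups share a skill distribution, a Bayesian school observes features with Gaussian noise, and one group's features are less precise. For every log-concave skill density, we prove that the groups' distributions of skill estimates cross exactly once. The noisier group is therefore under-represented below a unique tipping capacity and over-represented above it. Its admitted members have lower average skill at every capacity.

We then determine which schools should drop a test that some students cannot access. Suppose that the better-observed group has full access, or that the test leaves each group at least as well observed as either was without it. Then requiring the test gives higher academic merit below one critical capacity, and dropping it does so above. Each of these three conclusions can fail without log-concavity. Finally, for a single feature with smooth, strictly log-concave noise, weak forms of the two merit conclusions hold for all log-concave skills if and only if the noise has a convex Mills ratio.

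## 1 Introduction

Many American colleges suspended their testing requirements in 2020, and several highly selective ones have since restored them. A common justification is that grades and letters say little about applicants from unfamiliar backgrounds. A college that cannot evaluate such applicants will admit too few of them, and will choose poorly among them. Against this stands the fact that a requirement excludes those who cannot take the test.

**Background.** Garg, Li, and Monachou (2020), henceforth GLM, formalize this trade-off in the framework of Phelps (1972). They show that a school admitting less than half of its applicants under-represents the group with noisier features, and that its admits from this group have lower average skill. Skill and noise are Normal in their model, so the groups' skill estimates are Normal with equal means and unequal variances. The comparisons follow from this closed form.

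Skill is latent, however, and the pool applying to a given school need not be Normal or even symmetric. GLM propose that their conclusions extend whenever one group's estimates are a mean-preserving spread of the other's. We show that this condition is not sufficient. It holds for every skill distribution, including some that reverse the conclusions.

**Research questions.** *When does having less information about a group produce the disparities that the theory predicts? And without knowing the skill distribution, can we say which schools gain from requiring a test?*

**Contributions.** Our main results allow any number of Gaussian features and any log-concave skill density. This class includes the Normal, logistic, uniform, exponential, and Gumbel densities, and their truncations to intervals.

First, the distributions of skill estimates at any two precisions cross exactly once (Theorem 1). The noisier group is under-represented exactly below a tipping capacity, and there its share falls as the school becomes more selective. The tipping capacity is $1/2$ for symmetric skills, but can be arbitrarily close to $0$ or $1$ otherwise. The noisier group's admits have lower average skill at every capacity.

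Second, the trade-off between information and access is ordered by selectivity (Theorem 2). Under either of two conditions on access and precision, schools below one critical capacity gain academic merit from the requirement, and schools above it lose. One condition is that the better-observed group has full access. The other is that the test leaves each group at least as well observed as either was without it.

Third, we identify limits of these results. Multimodal skills can produce several tipping points. Heavy tails can reverse both the merit comparison and the ordering of schools (Proposition 1). For a single feature with smooth, strictly log-concave noise, we characterize exactly which noise distributions preserve the two merit conclusions in weak form (Theorem 3).

The main technical step is the single-crossing result. We hold the admission cutoff fixed and follow the marginal applicant as precision grows. A fourth-moment inequality bounds the skewness of her posterior, and a Lyapunov function turns this local bound into a comparison between any two precisions.

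**Organization.** Section 2 presents the model and Section 3 the two lemmas behind the results. Section 4 contains the main theorems, Section 5 relaxes the assumptions, and Section 6 concludes. Proofs are in Appendix A.

### 1.1 Related Work

**Economics of discrimination.** Differential informativeness goes back to Phelps (1972) and Aigner and Cain (1977), and Cornell and Welch (1996) study its effect on selection. Chambers and Echenique (2021) and Escudé et al. (2022) dispense with functional forms. They compare average pay, which Blackwell's order governs. That order does not determine admission rates or the average skill of admits.

**Fairness in admissions.** The closest work is GLM and Emelianov et al. (2022). The latter obtain the tipping capacity $1/2$ for a common Normal skill distribution and examine other distributions numerically. Liu and Garg (2021) and Dessein et al. (2025) study test-optional policies, which we do not consider.

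**Orders on information.** Johnson and Myatt (2006) and Ganuza and Penalva (2010) rank signals by rotation and crossing properties of the distribution of posterior means. Such properties are usually assumed, or checked in parametric examples. We know of no earlier derivation of single crossing from log-concavity of the prior. Vaeth (2025) compares posterior means at each signal value. Ekström et al. (2022) and Bayraktar and Wang (2026) study the posterior along level curves of its mean, a device that we also use.

**Convexity.** For symmetric distributions, our Lemma A.1 sharpens the one-dimensional case of a variance inequality of Cordero-Erausquin et al. (2004). The log-concavity in Lemma 1 is a functional relative of Hadwiger's (1956) inequality for moments of inertia. Our splitting of distributions into two matched parts is borrowed from Hadwiger and Ohmann (1956).

## 2 Model

We use GLM's baseline model with a general skill distribution. A unit mass of students is divided into groups $A$ and $B$, with masses $\pi_A=1-\pi$ and $\pi_B=\pi\in(0,1)$. In both groups, skill $q$ has density $f$ and finite mean $\mu$. Let $Q$ be the interior of the smallest interval containing its support. The density is *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed.

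There are $K\ge2$ features $\theta_k=q+\epsilon_k$. In group $g$, the errors $\epsilon_k\sim\mathcal N(\mu_{gk},\sigma_{gk}^2)$ are independent of each other and of $q$. Feature $K$ is the test. A fraction $\gamma_g\in(0,1]$ of group $g$ has access to it, independently of skill and errors. We write $\Gamma=\sum_g\pi_g\gamma_g$.

**Admissions policy.** Under $P_{\rm sub}$, everyone applies and the school sees the first $K-1$ features. Under $P_{\rm full}$, only students with access apply and the school sees all $K$. The *total precision* of feature set $S$ for group $g$ is
$$\rho_g^S=\sum_{k\in S}\sigma_{gk}^{-2}.$$
The school forms the estimate $\tilde q=\mathbb E[q\mid(\theta_k)_{k\in S},g]$. It fills its capacity $C$ with the applicants whose estimates exceed a common cutoff $y$.

**Academic merit and fairness metrics.** *Academic merit* is the average skill of admitted students, overall or within a group. The *diversity level* $\tau$ is group $B$'s share of admits. The *individual fairness gap* $I(q)$ is the admission probability at skill $q$ in group $A$ minus that in group $B$.

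## 3 Intuition: The marginal value of precision

### 3.1 The school's estimates

For a group with total precision $\rho$, the statistic $s=\sum_{k\in S}\sigma_{gk}^{-2}(\theta_k-\mu_{gk})$ is sufficient, and $s\mid q\sim\mathcal N(\rho q,\rho)$. The posterior is proportional to $f(q)e^{sq-\rho q^2/2}$. Let $m(s)$ be its mean, $v(s)=m'(s)$ its variance, and $p(s)$ the density of $s$. The map $m$ is an increasing bijection from $\mathbb R$ onto $Q$.

For a cutoff $y\in Q$, define the *admission rate*, the *density of estimates*, and the *surplus*:
$$\alpha(\rho,y)=\mathbb P(\tilde q>y),\qquad d(\rho,y)=-\partial_y\alpha,\qquad U(\rho,y)=\mathbb E(\tilde q-y)_+ .$$
Then $d=p/v$ at $s=m^{-1}(y)$, and
$$\partial_yU=-\alpha,\qquad \mathbb E[q\mid\tilde q>y]=y+U/\alpha. \tag{1}$$

**Lemma 1 (Marginal value of precision).** *Let $J(s)=v(s)p(s)$. For any skill density, $\partial_\rho U(\rho,y)=J(s)/2$ at $s=m^{-1}(y)$. If $f$ is log-concave, then $(\log J)''<0$ everywhere.*

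Precision is valuable when many applicants have signals near the cutoff and the school is unsure about them. The posterior variance alone can be irregular, but its product with the signal density is log-concave.

### 3.2 From small to large differences in precision

By (1) and Lemma 1, a small gain in precision lowers the admission rate at cutoffs below the peak of $J$ and raises it at cutoffs above. This does not yet compare two groups. For skewed skills the peak moves with $\rho$, and an integral of single-peaked functions can have many peaks. The next lemma supplies the global comparison.

**Lemma 2 (Comparing two precisions).** *Let $f$ be log-concave, $y\in Q$, and $\rho_0<\rho_1$. If $\alpha(\rho_1,y)\ge\alpha(\rho_0,y)$, then*
$$\frac{d(\rho_1,y)}{\alpha(\rho_1,y)}<\frac{d(\rho_0,y)}{\alpha(\rho_0,y)}.$$

Once the better-observed group is admitted at a weakly higher rate, raising the cutoff removes a smaller fraction of its admits. Its relative advantage can then only grow.

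## 4 Analysis of the baseline model

### 4.1 Disparities under a fixed testing policy

We fix the feature set and first suppose that everyone applies.

**Theorem 1 (Metrics with log-concave skills).** *Let $f$ be log-concave, let the features be Gaussian, and let $\rho_A>\rho_B$.*

*(i) Diversity level: There is a unique $C^*\in(0,1)$, independent of $\pi$, such that $\tau<\pi$ for $C<C^*$ and $\tau>\pi$ for $C>C^*$. On $(0,C^*]$, $\tau$ is strictly increasing in $C$.*

*(ii) Tipping capacity: If $f$ is symmetric, then $C^*=1/2$, and for $C<1/2$ diversity is strictly decreasing in $\rho_A$ and strictly increasing in $\rho_B$. If $f$ has a unique mode $q_0\in Q$, then $C^*\to\mathbb P(q>q_0)$ as $\rho_B\to\infty$.*

*(iii) Individual fairness: For every $C\in(0,1)$, there is a $\hat q$ such that $I(q)>0$ if and only if $q>\hat q$.*

*(iv) Academic merit: At every cutoff in $Q$, a group's academic merit is strictly increasing in its precision. Hence group $B$ has strictly lower academic merit than group $A$ for every $C\in(0,1)$.*

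With barriers, the theorem applies to the applicant pool: replace $C$ by $C/\Gamma$ and $\pi$ by $\pi\gamma_B/\Gamma$. Part (iii) is elementary and is included for completeness.

Part (ii) shows that the number $1/2$ comes from symmetry. For two-sided exponential densities, $\mathbb P(q>q_0)$ takes every value in $(0,1)$. A school admitting 10% of a left-skewed pool can thus over-represent the noisier group, and a school admitting 90% of a right-skewed pool can under-represent it.

Part (iv) bears on outcome tests for discrimination. Average outcomes generally do not reveal which group faces the higher bar (Simoiu et al., 2017). Here they do in one direction, because merit increases in both the cutoff and the precision.

**Corollary 1 (A one-sided outcome test).** *Under the assumptions of Theorem 1, suppose that the school uses group-specific cutoffs $y_A,y_B\in Q$. If group $B$'s academic merit is at least group $A$'s, then $y_B>y_A$.*

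### 4.2 Which schools should drop the test

**Theorem 2 (Dropping tests and selectivity).** *Let $f$ be log-concave, let the features be Gaussian, and let $\Gamma<1$. Suppose that either*

*(a) $\gamma_A=1$ and $\rho_A^{\rm sub}\ge\rho_B^{\rm sub}$, or*

*(b) $\min_g\rho_g^{\rm full}\ge\max_g\rho_g^{\rm sub}$.*

*Then there is a $C^\dagger\in[0,\Gamma)$ such that overall academic merit is strictly higher under $P_{\rm full}$ for $0<C<C^\dagger$, and strictly higher under $P_{\rm sub}$ for $C^\dagger<C<\Gamma$.*

Condition (a) leaves the test's precisions and group $B$'s access unrestricted. Condition (b) leaves both access levels unrestricted. It holds, for example, whenever the non-test features are equally precise for the two groups. The case $C^\dagger=0$ means that dropping the test is better at every capacity.

A barrier multiplies a group's surplus by $\gamma_g$, whatever the cutoff. The test multiplies it by $U(\rho_g^{\rm full},y)/U(\rho_g^{\rm sub},y)$. By (1), this ratio increases with the cutoff precisely because better-observed admits have higher merit. The merit disparity between groups and the ordering of schools are thus two consequences of one property.

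GLM give thresholds in the access level for a fixed school. Theorem 2 compares schools facing the same population: if one of them does not lose merit by requiring the test, every more selective one strictly gains.

## 5 Extensions: Other skill and noise distributions

We say that a *reversal* occurs if, for some $C_2<C_1<\Gamma$, dropping the test strictly raises overall merit at $C_2$ and strictly lowers it at $C_1$. Theorem 2 rules out reversals.

### 5.1 Skills that are not log-concave

Let $U_\infty(y)=\mathbb E(q-y)_+$.

**Proposition 1 (Multimodal and heavy-tailed skills).** *Let the features be Gaussian, and let $f$ be bounded, continuous, and positive on $\mathbb R$. Fix $y_1<y_2$. The following hold for all sufficiently large $\rho_B$ and all $\rho_A>\rho_B$.*

*(i) Diversity level: If $f(y_1)<f(y_2)$, group $B$ is over-represented at some cutoff in $(y_1,y_2)$. If $f(y_1)>f(y_2)$, it is under-represented at some such cutoff.*

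*(ii) Academic merit: If $f(y_1)/U_\infty(y_1)>f(y_2)/U_\infty(y_2)$, group $B$ has strictly higher merit than group $A$ at some cutoff in $(y_1,y_2)$. Moreover, a test that raises everyone's precision from $\rho_B$ to $\rho_A$ produces a reversal at some common access level.*

By part (i), a density with two separated peaks can have several tipping points. Part (ii) applies at arbitrarily high cutoffs to Student's $t$ distribution with $\nu>1$ degrees of freedom, for which $f(y)/U_\infty(y)\sim\nu(\nu-1)/y^2$.

In these examples, group $B$'s signal is a garbling of group $A$'s, so group $A$'s estimates are a mean-preserving spread of group $B$'s. That property therefore gives neither the single crossing nor the merit ranking asserted in GLM's appendix on general distributions.

### 5.2 Noise that is not Gaussian

Suppose now that the school observes a single feature $s=aq+\epsilon$, where $a>0$ measures informativeness. The noise is independent of $q$ and has a positive, continuously differentiable, strictly log-concave density $h$ on $\mathbb R$. Let $\bar H$ be its survival function and $R=\bar H/h$ its *Mills ratio*. Groups may differ in $a$, and the test raises $a$.

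**Theorem 3 (General log-concave noise).**

*(i) Diversity level: Let $f$ be log-concave, let $f$ and $h$ be symmetric, and let $a_A>a_B$. Without barriers, $\tau\le\pi$ for $C\le1/2$ and $\tau\ge\pi$ for $C\ge1/2$.*

*(ii) Academic merit: Without any symmetry assumption, the following are equivalent.*

- *(a) $R$ is convex.*
- *(b) For every log-concave $f$ and all $a_A>a_B$, group $B$'s merit is at most group $A$'s whenever both groups have admits.*
- *(c) For every log-concave $f$, no reversal occurs when $a^{\rm sub}<a^{\rm full}$ and the access level are common to the two groups.*

The condition holds for Gaussian noise, where $R(x)=\int_0^\infty e^{-xt-t^2/2}dt$, and for logistic noise, where $R(x)=1+e^{-x}$. It fails for $h(x)\propto e^{-x^4-x}$, where $R''(0)=R(0)-1<0$.

## 6 Conclusion

With Gaussian features, the main qualitative predictions of differential informativeness hold for every log-concave skill distribution. There is one tipping capacity, and the noisier group's admits have lower merit. Under the conditions of Theorem 2, the schools that gain from a requirement are the more selective ones. The location of the tipping capacity does depend on the distribution, so an admission rate below one half does not reveal which side of it a school is on.

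We have not treated strategic students or groups with different skill distributions. We also leave open whether single crossing holds for non-Gaussian log-concave noise without symmetry.

## A Proofs of statements

### A.1 Auxiliary lemmas

Let $\phi$ and $\Phi$ be the standard Normal density and distribution function. We use four published results.

- **Brascamp and Lieb (1976).** Suppose a probability density on an interval equals $e^{-\Psi}$ times a log-concave function, with $\Psi\in C^2$ and $\Psi''>0$. Then $\operatorname{Var}F\le\mathbb E[(F')^2/\Psi'']$ for square-integrable $F\in C^1$.
- **Prékopa (1973).** Integrating out a variable preserves log-concavity.
- **Karlin and Rinott (1980).** Suppose densities $\lambda_0,\lambda_1$ on $\mathbb R^2$ satisfy $\lambda_1(x\vee x')\lambda_0(x\wedge x')\ge\lambda_1(x)\lambda_0(x')$. Then coordinatewise nondecreasing functions have weakly larger means under $\lambda_1$.
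- **Milgrom and Segal (2002).** Suppose an objective is differentiable in a parameter, with uniformly bounded derivative, and its maximum is attained. Then the change in the maximum is the integral of that derivative evaluated at maximizers.

**Lemma A.1 (Moment inequality).** *Let $X$ have mean zero and density proportional to $f_0(x)e^{zx-x^2/2}$, where $f_0$ is integrable and log-concave. Put*
$$w=\mathbb EX^2,\qquad k=\mathbb EX^3/w,\qquad M=\mathbb EX^4/w,\qquad \beta=1+2w+k^2-M.$$
*Then $w<1$, $\beta>0$, and $k^2\le3\beta$.*

*Proof.* Write $\delta=1-w$.

*Step 1: We show that $\delta>0$ and $k^2\le\delta(\delta+\beta)$.* Let $X'$ be an independent copy of $X$, and put $D=X-X'$ and $T=X+X'$. Given $T$, the density of $D$ is proportional to
$$e^{-D^2/4}\,f_0\!\left(\tfrac{T+D}{2}\right)f_0\!\left(\tfrac{T-D}{2}\right).$$
The product of the last two factors is even and log-concave in $D$, and tends to zero at infinity. It is therefore a nonconstant, nonincreasing function of $|D|$. Reweighting $\mathcal N(0,2)$ by such a function strictly lowers its second moment. Hence $\chi:=2-\mathbb E[D^2\mid T]>0$ almost surely.

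Expanding the moments gives
$$\mathbb E\chi=2\delta,\qquad \mathbb E[\chi T]=-2kw,\qquad \mathbb E[\chi T^2]=4w-2(Mw-w^2)=2w(\delta+\beta-k^2).$$
Thus $\delta>0$, and Cauchy–Schwarz gives $k^2w\le\delta(\delta+\beta-k^2)$. Since $w+\delta=1$, the claim follows.

*Step 2: We show that $\beta\ge2\delta^2/(w+M+2)$.* Let $\nu$ be the law of $X$ reweighted by $x^2/w$. Let $\nu_+$ and $\nu_-$ be its conditional laws on the two half-lines. Both are defined, since $\mathbb EX=0$.

Consider $F(x)=x-2\eta/x$, which is square-integrable under $\nu$. The mean of $1/x$ is positive under $\nu_+$ and negative under $\nu_-$. We can therefore choose $\eta\in\mathbb R$ so that $F$ has the same mean under both. Then $\operatorname{Var}_\nu F$ is the weighted average of the two conditional variances.

Apply the Brascamp–Lieb inequality on each half-line, with $\Psi=x^2/2-2\log|x|$:
$$\operatorname{Var}_\nu F\le\mathbb E_\nu\frac{(1+2\eta/x^2)^2}{1+2/x^2}
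=\mathbb E_\nu\left[1+\frac{2\eta^2}{x^2}-\frac{2(1-\eta)^2}{x^2+2}\right]
\le1+\frac{2\eta^2}{w}-\frac{2(1-\eta)^2}{M+2}.$$
The last step uses $\mathbb E_\nu x^{-2}=1/w$, $\mathbb E_\nu x^2=M$, and Jensen's inequality.

On the other hand, $\mathbb E_\nu F=k$, so $\operatorname{Var}_\nu F=M-4\eta+4\eta^2/w-k^2$. Rearranging, and then applying Cauchy–Schwarz,
$$\beta\ge\frac{2(\eta-w)^2}{w}+\frac{2(1-\eta)^2}{M+2}\ge\frac{2\delta^2}{w+M+2}>0.$$

*Step 3: We combine the bounds.* Step 1 gives $k^2-\beta\le\delta^2-(1-\delta)\beta\le\delta$. Hence
$$w+M+2=6-3\delta+k^2-\beta\le6-2\delta.$$
Step 2 now gives $\delta^2\le(3-\delta)\beta$. By Step 1, $k^2\le\delta^2+\delta\beta\le3\beta$. ∎

We next describe the marginal applicant. Fix $y\in Q$, let $s=m^{-1}(y)$, and put
$$t=\log\rho,\qquad X=\sqrt\rho\,(q-y),\qquad z=\frac{s-\rho y}{\sqrt\rho},\qquad \omega=\int f(q)e^{zX-X^2/2}dq .$$
Her posterior density is $f(q)e^{zX-X^2/2}/\omega$, under which $X$ has mean zero. Define $w,k,M,\beta$ from this law as in Lemma A.1, so that $w=\rho v$. When $f$ is log-concave, Lemma A.1 applies. A dot denotes differentiation in $t$ with $y$ fixed.

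**Lemma A.2 (The marginal applicant).** *For any skill density, $\alpha$ and $U$ are smooth in $(t,y)$, $\alpha$ is real-analytic in $t$, and*
$$\dot z=\frac{k-z}{2},\qquad \dot\omega=-\frac w2\,\omega,\qquad \dot\alpha=-\omega\phi(z)\dot z,\qquad \frac{\dot d}{d}=-z\dot z-\frac\beta2,\qquad \dot U=\frac{\rho J}{2}. \tag{2}$$
*For fixed $\rho$, the derivatives in $s$ satisfy*
$$(\log p)'=-\frac z{\sqrt\rho},\qquad(\log p)''=\frac{w-1}{\rho},\qquad(\log J)''=-\frac\beta\rho. \tag{3}$$

*Proof.* The function $Z(\rho,s)=\int f(q)e^{sq-\rho q^2/2}dq$ is real-analytic for $\rho>0$. Since $m=\partial_s\log Z$ and $m'>0$, the implicit function theorem shows that $z$ and $\omega$ are real-analytic in $(t,y)$.

A student of skill $q$ is admitted with probability $\Phi(X-z)$. Thus
$$\alpha=\int f\,\Phi(X-z)\,dq,\qquad U=\int(q-y)f\,\Phi(X-z)\,dq,\qquad p=\frac{\omega\phi(z)}{\sqrt\rho}.$$
The Gaussian factors justify differentiation under the integrals.

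Since $\dot X=X/2$, the exponent $zX-X^2/2$ has derivative $(\dot z+z/2)X-X^2/2$. Differentiating the identity $\int(q-y)fe^{zX-X^2/2}dq=0$ gives $\dot z+z/2=k/2$. The exponent's derivative is therefore $(kX-X^2)/2$. Taking posterior expectations,
$$\frac{\dot\omega}{\omega}=-\frac w2,\qquad \frac{\dot v}{v}=\frac{\operatorname{Cov}(X^2,\,kX-X^2)}{2w}=\frac{k^2-M+w}{2}.$$
Substituting these into $d=\omega\phi(z)/(\sqrt\rho\,v)$ gives the formula for $\dot d$. Similarly,
$$\dot\alpha=\omega\phi(z)\,\mathbb E[X/2-\dot z]=-\omega\phi(z)\dot z,\qquad \dot U=p\,\mathbb E[X(X/2-\dot z)]=\frac{pw}{2}.$$
This proves (2), and shows that $\dot\alpha$ is analytic.

For (3), note that $\log p=\log Z-s^2/(2\rho)$ up to a constant, which gives the first two formulas. The derivatives $v'$ and $v''$ are the third and fourth posterior cumulants of $q$. Hence $(\log v)''=(M-3w-k^2)/\rho$, and adding $(\log p)''$ gives the third. ∎

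**Lemma A.3 (Small noise).** *Let $f$ be bounded, and continuous and positive at $y$. As $\rho\to\infty$, we have $2\rho^2\partial_\rho U(\rho,y)\to f(y)$ and $\mathbb E|\tilde q-q|\to0$.*

*Proof.* The integral $\int xf(y+x/\sqrt\rho)\phi(x-\zeta)\,dx$ has the sign of $\zeta-z$, because the posterior mean increases with the signal. For fixed $\zeta$, it converges to $f(y)\zeta$. Hence $z\to0$. By (2) and dominated convergence,
$$2\rho^2\partial_\rho U=\rho\,pw=\int x^2f(y+x/\sqrt\rho)\,\phi(x-z)\,dx\to f(y).$$
Finally, Jensen's inequality gives $\mathbb E|\tilde q-s/\rho|\le\mathbb E|q-s/\rho|\le\rho^{-1/2}$. ∎

The last lemma relates capacities to cutoffs. Let $W_S(C)$ be the total skill admitted under $P_S$ and $y_S(C)$ the cutoff. Define
$$U_{\rm full}(y)=\sum_g\pi_g\gamma_gU(\rho_g^{\rm full},y),\qquad U_{\rm sub}(y)=\sum_g\pi_gU(\rho_g^{\rm sub},y),$$
and put $G=U_{\rm full}-U_{\rm sub}$ and $\Delta=W_{\rm full}-W_{\rm sub}$. The proof needs only that estimates have no atoms, so it also applies in Section 5.2.

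**Lemma A.4 (Capacities and cutoffs).**

*(i) Let $0<C_2<C_1<\Gamma$ and $\Delta(C_2)\le\Delta(C_1)$. Then $y_1=y_{\rm sub}(C_1)$ and $y_2=y_{\rm full}(C_2)$ satisfy $y_1<y_2$, $G(y_1)\ge\Delta(C_1)$, and $G(y_2)\le\Delta(C_2)$.*

*(ii) If $y_1<y_2$ and $G(y_1)>0>G(y_2)$, then a reversal occurs.*

*Proof.* We have $W_S(C)=\int_0^Cy_S(c)\,dc=\min_y\{Cy+U_S(y)\}$, with the minimum attained at the cutoff. Hence
$$G(y_{\rm full}(C))\le\Delta(C)\le G(y_{\rm sub}(C)). \tag{4}$$

This gives the last two claims of (i). If $y_2\le y_1$, then $y_{\rm full}(C)<y_2\le y_1<y_{\rm sub}(C)$ throughout $(C_2,C_1)$. This makes $\Delta$ strictly decreasing there, a contradiction.

For (ii), put $C_1=-U_{\rm full}'(y_1)\le\Gamma$ and $C_2=-U_{\rm sub}'(y_2)$. Then $C_2>0$, because $U_{\rm sub}(y_2)>0$. By convexity,
$$C_1(y_2-y_1)\ge U_{\rm full}(y_1)-U_{\rm full}(y_2)>U_{\rm sub}(y_1)-U_{\rm sub}(y_2)\ge C_2(y_2-y_1).$$
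So $C_2<C_1$, and (4) gives $\Delta(C_2)<0<\Delta(C_1)$. Finally, $C_1<\Gamma$ because $\Delta(\Gamma)=\Gamma\mu-W_{\rm sub}(\Gamma)\le0$. ∎

### A.2 The value of precision (Proofs from Section 3)

*Proof of Lemma 1.* The first claim is the last formula in (2). The second follows from (3) and Lemma A.1. ∎

*Proof of Lemma 2.* Let $t_i=\log\rho_i$, and define
$$\Lambda(t)=\log\frac{d(t)}{\alpha(t)}+\frac18\int_{t_0}^t\beta .$$
Since $\beta>0$, it suffices to prove that $\Lambda(t_1)\le\Lambda(t_0)$.

*Step 1: We show that if $t'<t''$ and $\alpha(t')=\alpha(t'')$, then*
$$z(t')^2-z(t'')^2\le\frac14\int_{t'}^{t''}k^2. \tag{5}$$
We use only the first two equations of (2), the bounds $0<w<1$, and the hypothesis, which reads $\int_{t'}^{t''}\omega\phi(z)\dot z=0$. All are unchanged when $(z,k)$ is replaced by $(-z,-k)$. So we may assume $z(t')\ge0$.

Define $\bar z$ on $[t',t'']$ by
$$\omega(t)\Phi(\bar z(t))=\omega(t'')\Phi(z(t''))+\int_t^{t''}\Phi(z)\,(-\dot\omega).$$
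The weights on the right are positive and sum to $\omega(t)$, so $\bar z$ is well defined. Integrating by parts, the right side equals $\omega(t)\Phi(z(t))+\int_t^{t''}\omega\phi(z)\dot z$. Hence $\bar z=z$ at both endpoints. Differentiating the definition gives
$$\dot{\bar z}=\frac w2\cdot\frac{\Phi(\bar z)-\Phi(z)}{\phi(\bar z)}.$$

Consider the Lipschitz function
$$L=\max\{0,\ \min(\bar z,\ 2\bar z-z)\}.$$
We claim that $\frac{\mathrm d}{\mathrm dt}L^2\ge-k^2/4$ almost everywhere. There are three cases.

- Where $L=0$, the derivative of $L^2$ is zero.
- Where $L>0$ and $z\le\bar z$, we have $L=\bar z$. So $\dot L=\dot{\bar z}\ge0$ almost everywhere on this set.
- Where $L>0$ and $z>\bar z$, we have $L=2\bar z-z$ and $z>\bar z>0$. Concavity of $\Phi$ on $[0,\infty)$ and $w<1$ give $\dot{\bar z}\ge(\bar z-z)/2$. Therefore
$$\dot L\ge\bar z-z-\frac{k-z}{2}=\frac{L-k}{2},\qquad \frac{\mathrm d}{\mathrm dt}L^2\ge L^2-kL\ge-\frac{k^2}{4}.$$

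Since $L(t')=z(t')$ and $L(t'')^2\le z(t'')^2$, integration proves (5).

*Step 2: We show that if $t'<t''$ and $\alpha(t')=\alpha(t'')$, then $\Lambda(t'')\le\Lambda(t')$.* By (2), (5), and Lemma A.1,
$$\Lambda(t'')-\Lambda(t')=\frac{z(t')^2-z(t'')^2}{2}-\frac38\int_{t'}^{t''}\beta\le\frac18\int_{t'}^{t''}(k^2-3\beta)\le0.$$

*Step 3: We show that $\dot\Lambda<0$ wherever $\dot\alpha\ge0$.* By (2),
$$\dot\Lambda=-\frac{3\beta}{8}+\dot z\left(\frac{\sqrt\rho\,p}{\alpha}-z\right).$$
By (3) and $w<1$, the density $p$ is log-concave. So its hazard rate satisfies $p/\alpha\ge-(\log p)'=z/\sqrt\rho$, and the term in parentheses is nonnegative. Moreover, $\dot\alpha\ge0$ means $\dot z\le0$.

*Step 4: We combine the two cases.* Let $t^*$ be the largest $t\in[t_0,t_1]$ with $\alpha(t)\le\alpha(t_1)$ and $\Lambda(t)\le\Lambda(t_0)$. The set of such $t$ is closed and contains $t_0$. Suppose that $t^*<t_1$.

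If $\alpha$ returns to the value $\alpha(t^*)$ in $(t^*,t_1]$, Step 2 contradicts the choice of $t^*$. Otherwise $\alpha>\alpha(t^*)$ throughout $(t^*,t_1]$. By analyticity, $\dot\alpha\ge0$ on some interval immediately to the right of $t^*$. By Step 3 and continuity, points of that interval close to $t^*$ satisfy both inequalities, again a contradiction. Hence $t^*=t_1$. ∎

### A.3 Fixed policies and dropping the test (Proofs from Section 4)

A subscript $g$ denotes evaluation at $\rho_g$.

*Proof of Theorem 1, Part (i).* At any zero of $\alpha_A-\alpha_B$ in $Q$, its derivative $d_B-d_A$ is positive by Lemma 2. So there is at most one zero. Both estimates have mean $\mu$, so $\int_Q(\alpha_A-\alpha_B)\,dy=0$ and a zero $y^*$ exists. The difference is negative below $y^*$ and positive above.

Set $C^*=\alpha_A(y^*)=\alpha_B(y^*)$. The cutoff is strictly decreasing in $C$ and equals $y^*$ at $C^*$. The first claim now follows from
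$$\tau=\frac{\pi}{\pi+(1-\pi)\,\alpha_A/\alpha_B}.$$
For $y\ge y^*$, Lemma 2 gives $\partial_y\log(\alpha_A/\alpha_B)>0$, which proves the second.

*Proof of Part (ii).* If $f$ is symmetric, then $\alpha(\rho,\mu)=1/2$ for all $\rho$, so $C^*=1/2$. Also, $J$ is symmetric about $m^{-1}(\mu)$ and strictly log-concave. Hence $\partial_\rho\alpha=-\partial_y\partial_\rho U>0$ for $y>\mu$ in $Q$. When $C<1/2$, raising one group's precision thus raises the cutoff, and so reduces the other group's seats.

For the limit, note that $U_A-U_B$ increases up to $y^*$ and decreases afterwards. By Lemma A.3, for each $y\in Q$,
$$\frac{2\,[U_A(y)-U_B(y)]}{1/\rho_B-1/\rho_A}\to f(y)\quad\text{as }\rho_B\to\infty,\text{ uniformly in }\rho_A>\rho_B. \tag{6}$$
If $y_1<q_0$ lies in $Q$, then $f(y_1)<f(q_0)$, so (6) forces $y^*>y_1$ eventually. The same argument applies above $q_0$. Thus $y^*\to q_0$. Since $\tilde q\to q$ in mean and $q$ has no atoms, $C^*\to\mathbb P(q>q_0)$.

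*Proof of Part (iii).* The admission probability in group $g$ is $\Phi(\sqrt{\rho_g}(q-y)-z_g)$. So $\hat q=y+(z_A-z_B)/(\sqrt{\rho_A}-\sqrt{\rho_B})$.

*Proof of Part (iv).* Fix $\rho$, and let $R_p(s)=\int_s^\infty p\,/\,p(s)$. This function is nonincreasing because $p$ is log-concave. Changing variables in $U=\int_y^\infty\alpha$ gives
$$U(\rho,m(s))=\int_s^\infty J(x)R_p(x)\,dx.$$
With $\ell=-(\log J)'$, it follows that
$$\frac{\mathrm d}{\mathrm ds}\frac UJ=-R_p(s)+\ell(s)\frac UJ.$$
This is negative if $\ell(s)\le0$. If $\ell(s)>0$, Lemma 1 gives $J(x)<J(s)e^{-\ell(s)(x-s)}$ for $x>s$. Then $U<R_p(s)J(s)/\ell(s)$, and the derivative is again negative.

Since $\partial_\rho\log U=J/(2U)$, we obtain
$$\partial_y\partial_\rho\log U>0. \tag{7}$$
As $\partial_y\log U=-\alpha/U$, the ratio $U/\alpha$ is strictly increasing in $\rho$. The claim follows from (1). ∎

*Proof of Theorem 2.* Write $r(\rho',\rho)=U(\rho',\cdot)/U(\rho,\cdot)$. For $\rho'>\rho$, this function exceeds $1$ by Lemma 1 and is strictly increasing on $Q$ by (7).

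*Step 1: We show that $G$, divided by a positive function, is strictly increasing on $Q$.* Under condition (a),
$$\frac{G}{U(\rho_B^{\rm sub},\cdot)}=\pi_A\,r(\rho_A^{\rm sub},\rho_B^{\rm sub})\left[r(\rho_A^{\rm full},\rho_A^{\rm sub})-1\right]+\pi_B\left[\gamma_B\,r(\rho_B^{\rm full},\rho_B^{\rm sub})-1\right].$$
Both terms are strictly increasing. Under condition (b), let $\bar\rho=\max_g\rho_g^{\rm sub}$. Then
$$\frac{G}{U(\bar\rho,\cdot)}=\sum_g\pi_g\left[\gamma_g\,r(\rho_g^{\rm full},\bar\rho)-r(\rho_g^{\rm sub},\bar\rho)\right].$$
Each bracket is strictly increasing, because $\rho_g^{\rm sub}\le\bar\rho\le\rho_g^{\rm full}$ with at least one strict inequality.

*Step 2: We pass to capacities.* Suppose that $C_2<C_1$ and $\Delta(C_2)\le0\le\Delta(C_1)$. Lemma A.4(i) gives $y_1<y_2$ in $Q$ with $G(y_1)\ge0\ge G(y_2)$, contradicting Step 1. So $\Delta(C_1)\ge0$ implies $\Delta>0$ on $(0,C_1)$.

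Let $C^\dagger=\sup\{C\in(0,\Gamma):\Delta(C)\ge0\}$, or $0$ if this set is empty. Then $\Delta$ is positive below $C^\dagger$ and negative above. Since $\Gamma<1$, we have $W_{\rm sub}(\Gamma)>\Gamma\mu=W_{\rm full}(\Gamma)$. Continuity gives $C^\dagger<\Gamma$. ∎

### A.4 Other distributions (Proofs from Section 5)

*Proof of Proposition 1.* The limit (6) uses only Lemma A.3, so it holds here. Part (i) follows from the mean value theorem, since $(U_A-U_B)'=\alpha_B-\alpha_A$.

For part (ii), Lemma A.3 gives $2\rho^2\partial_\rho\log U(\rho,y_i)\to f(y_i)/U_\infty(y_i)$. Integrating over $[\rho_B,\rho_A]$ shows that, for large $\rho_B$, the ratio $r=U_A/U_B$ satisfies $r(y_1)>r(y_2)>1$. At some intermediate cutoff, $(\log r)'=\alpha_B/U_B-\alpha_A/U_A<0$. By (1), group $B$ has higher merit there.

For the reversal, choose a common access level $\gamma\in(1/r(y_1),1/r(y_2))$ and apply Lemma A.4(ii). ∎

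*Proof of Theorem 3.* Define $m,v,p,J,\alpha,U$ as before, now indexed by $a$. Strict log-concavity of $h$ gives strictly monotone likelihood ratios. So $m$ is continuous and strictly increasing, and the estimates have no atoms. The range of $m$ is an open interval, possibly smaller than $Q$.

*Step 1: We compute the value of informativeness.* We have
$$U(a,y)=\max_{s\in[-\infty,\infty]}\int(q-y)f(q)\,\bar H(s-aq)\,dq.$$
The objective's derivative in $a$ is $\int q(q-y)f(q)h(s-aq)\,dq$, which is bounded uniformly in $(a,s)$. If $y=m(s)$, then $s$ is the maximizer and the derivative equals $J(s)$. If $y$ is outside the range of $m$, the maximizer is infinite and the derivative is zero. Call this derivative $j(a,y)$. By the envelope theorem,
$$U(b,y)-U(a,y)=\int_a^bj(x,y)\,dx. \tag{8}$$

*Step 2: We show that $J$ is log-concave.* Let
$$Z_\pm(s,c)=\int(q-c)_\pm^2\,f(q)\,h(s-aq)\,dq,\qquad Z=Z_++Z_- .$$
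Then $J(s)=\min_cZ(s,c)$. By Prékopa's theorem, $Z_+$ and $Z_-$ are log-concave in $(s,c)$.

Given $s_0$ and $s_1$, let $s$ be their midpoint and $c=m(s)$. As its second argument runs over $\mathbb R$, the fraction $Z_+/Z$ moves continuously from $1$ to $0$. So there is a $u$ for which it takes the same value at $(s_0,c+u)$ and $(s_1,c-u)$. Then
$$J(s)=Z(s,c)\ge\sum_\pm\sqrt{Z_\pm(s_0,c+u)\,Z_\pm(s_1,c-u)}=\sqrt{Z(s_0,c+u)\,Z(s_1,c-u)}\ge\sqrt{J(s_0)J(s_1)}.$$
Since $J$ is continuous, it is log-concave.

*Step 3: We prove part (i).* By symmetry and Step 2, $j(a,\cdot)$ is nonincreasing on $[\mu,\infty)$ for every $a$. By (8), so is $U_A-U_B$. Hence $\alpha_A\ge\alpha_B$ there. The cutoff is at least $\mu$ when $C\le1/2$, which gives $\tau\le\pi$. The other case is symmetric.

*Step 4: We reduce (b) and (c) to one property.* For fixed $f$, consider the statement

(M) for all $a<b$, the ratio $U(b,y)/U(a,y)$ is nondecreasing on $\{y:U(a,y)>0\}$.

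By (1), (M) is equivalent to the merit comparison in (b). With common parameters, $G=\gamma U(b,\cdot)-U(a,\cdot)$. By Lemma A.4, a reversal occurs exactly when $G(y_1)>0>G(y_2)$ for some $y_1<y_2$. The ratio in (M) is at least $1$ by (8), so this happens for some $a<b$ and $\gamma\in(0,1]$ exactly when (M) fails. Thus (b) and (c) each say that (M) holds for all log-concave $f$.

*Step 5: We show that convexity of $R$ implies (M).* At $y=m(s)$, we have $U=p\operatorname{Cov}(q,R(\epsilon)\mid s)$ and $J=p\operatorname{Var}(q\mid s)$, where $q=(s-\epsilon)/a$. Writing both covariances with an independent copy $\epsilon'$ gives
$$\frac UJ=-a\,\mathbb E_{\lambda_s}\!\left[\frac{R(\epsilon)-R(\epsilon')}{\epsilon-\epsilon'}\right], \tag{9}$$
where
$$\lambda_s(\epsilon,\epsilon')\propto(\epsilon-\epsilon')_+^2\,h(\epsilon)h(\epsilon')\,f\!\left(\tfrac{s-\epsilon}{a}\right)f\!\left(\tfrac{s-\epsilon'}{a}\right).$$
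A log-concave function of a difference of two variables is log-supermodular in them. So this product is log-supermodular in $(s,\epsilon,\epsilon')$, and the Karlin–Rinott condition holds for any two ordered values of $s$.

If $R$ is convex, its divided difference is nondecreasing in both arguments. By (9), $U/J$ is then nonincreasing in $s$. Below the range of $m$ we have $j=0$, and above it $U=0$. Hence $j/U$ is nondecreasing in $y$ wherever $U>0$. By (8), $\log[U(b,y)/U(a,y)]=\int_a^bj(x,y)/U(x,y)\,dx$, which gives (M).

*Step 6: We prove the converse.* Suppose that (M) holds for $f$ uniform on $[-\delta,\delta]$, for every $\delta>0$. Fix $s_1<s_2$, and let $y_i=m(s_i)$ at $a=1$. The functions $j(a,y_i)/U(a,y_i)$ are continuous in $a$ near $1$. Taking logarithms in (M), dividing by $b-1$, and letting $b\downarrow1$ gives $(U/J)(s_1)\ge(U/J)(s_2)$.

Under $\lambda_s$, both arguments lie within $\delta$ of $s$. Letting $\delta\downarrow0$ in (9) yields $-R'(s_1)\ge-R'(s_2)$. Hence $R$ is convex. ∎
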